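\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\GH}{\mathcal{G}_H}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tS}{\widetilde S}
\newcommand{\tw}{\widetilde w}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the limits of the sample spiked eigenvalues for a generalized Fisher matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jiang, Hu and Hou found the almost sure limits of the sample spiked eigenvalues of a high-dimensional generalized Fisher matrix. We give an elementary proof of their theorem under finite fourth moments, covering distant, close and divergent spikes at arbitrary ranks. Starting from a population matrix, we insert the observations one at a time and check that no eigenvalue changes sign. The proof needs no limiting spectral distribution of the Fisher matrix, no description of its support, no four moment theorem and no earlier result on exact separation. From random matrix theory it uses only the Bai--Yin theorem and the moment inequality for quadratic forms. It also shows that the restriction on the growth of the spikes can be dropped.
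\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Int}

Consider two $p$-variate populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, and suppose that a fixed number of the eigenvalues of $\Sigma_1\Sigma_2^{-1}$, the spikes, stand apart from the others. This two-sample spiked model arises in signal detection and in multivariate regression. Inference on the spikes is based on the Fisher matrix $S_1S_2^{-1}$ formed from the two sample covariance matrices. When $p$ is comparable to the sample sizes, its eigenvalues are biased, and the first question is where they converge.

The one-sample model goes back to Johnstone \cite{Johnstone}, and its phase transition was discovered in \cite{BBP}. Almost sure limits were obtained by Baik and Silverstein \cite{BaikS}, and for a general bulk in \cite{BaiYao,JiangBai}. These limits are deduced from two substantial theorems of Bai and Silverstein: there are no eigenvalues outside the limiting support \cite{BS98}, and the gaps of the support separate the sample and population eigenvalues at the same ranks \cite{BS99}.

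For two samples, Wang and Yao \cite{WangYao} treated the case in which all the non-spiked eigenvalues equal one. Jiang, Hu and Hou \cite[Theorem 2.1]{JHH} allowed a general bulk, arbitrary eigenvectors and divergent spikes. Fluctuations in this model are studied in \cite{JHB,JHBL}, and a growing number of divergent spikes in \cite{XZZ}. The proof in \cite{JHH}, the only one we know for the general theorem, has four parts. A Schur complement is evaluated through five matrix limits, whose proof by a four moment theorem is omitted. The outcome is combined with the equation for the limiting spectral distribution from \cite{ZBY}. Two further theorems describe the support of that distribution. Finally, close spikes are referred to the method of \cite{BaiYao}, which rests on \cite{BS98,BS99}.

The contribution of the present paper is to replace all four parts, together with the results behind them, by one induction. Comparing the eigenvalues of a Fisher matrix with a given level amounts to finding the inertia of a signed sum of independent rank-one matrices. We begin with the corresponding population matrix and exchange its pieces for the rank-one terms, one at a time. The Sherman--Morrison formula shows that the inertia is preserved. This locates each outlier and identifies its rank at once. The eigenvectors of the spikes play no part in the induction, and a trace conserved along the way gives the limits for close spikes.

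Several of the ideas have a history. Rank-one updates controlled by a resolvent potential are the barrier method of Batson, Spielman and Srivastava \cite{BSS}, applied to random covariance matrices in \cite{SV,CT}. Those works concern the extreme eigenvalues in the isotropic case, and Chafa\"{\i} and Tikhomirov \cite{CT} ask whether the method can handle other population covariances. Our choice of compensating terms is a discrete form of the random characteristics of von Soosten and Warzel \cite{vSW}; a related cancellation, observation by observation, is used in \cite{MYZ}. High moments of the resolvent are used to control spectra in \cite{BBvH,WLZ}. Counting eigenvalues along a deformation during which none crosses a gap is the idea of \cite{BS99}. The truncation is that of \cite{BS98}, and the final passage from separation to the limits follows \cite{BaikS,BaiYao}.

Section~\ref{Pre} states the theorem and two auxiliary theorems from which it follows. Section~\ref{Ine} reduces these to a lemma on inertia, and Section~\ref{Con} concludes. All the proofs are given in the Supplement after the references.

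\section{The limits of the sample spiked eigenvalues}\label{Pre}

Let the two samples be $\Sigma_1^{1/2}X$ and $\Sigma_2^{1/2}Y$, where $X$ is $p\times n_1$ and $Y$ is $p\times n_2$. Put $T=\Sigma_1^{1/2}\Sigma_2^{-1/2}$, $\tS_1=XX^*/n_1$ and $\tS_2=YY^*/n_2$. Then $S_1S_2^{-1}$ is similar to
\[
F=T^*\tS_1T\tS_2^{-1}.
\]
Write $\lambda_{p,1}\ge\dots\ge\lambda_{p,p}$ for the eigenvalues of $F$, and $\beta_{p,1}\ge\dots\ge\beta_{p,p}$ for those of $T^*T$. From now on $T$ may be any $p\times p$ matrix that satisfies Assumption~\ref{assB}.

\begin{ass}\label{assA}
The matrices $X$ and $Y$ are upper left corners of two independent infinite arrays. Each array consists of i.i.d.\ real or complex variables with mean $0$, variance $1$ and a finite fourth moment.
\end{ass}

\begin{ass}\label{assB}
The matrix $T$ is nonrandom. All but a fixed number of the $\beta_{p,j}$ are bounded by a constant, and their empirical distribution converges weakly to a probability measure $H$.
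\end{ass}

\begin{ass}\label{assC}
As $p\to\infty$, we have $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$.
\end{ass}

The support $\GH$ of $H$ is compact. A \emph{gap} is a component of $(0,\infty)\setminus\GH$. The spikes $\alpha_1,\dots,\alpha_K$ are positive eigenvalues of $T^*T$ whose distance from $\GH$ exceeds a fixed $\delta>0$, and $\mathcal J_k=\{j:\beta_{p,j}=\alpha_k\}$ is the set of ranks of $\alpha_k$. Both $\alpha_k$ and $\mathcal J_k$ may depend on $p$. For $\alpha$ in a gap, define
\[
a(\alpha)=1-c_1\int\frac{t\md H(t)}{t-\alpha},\qquad
b(\alpha)=1+c_2\int\frac{\alpha\md H(t)}{t-\alpha},\qquad
\psi(\alpha)=\frac{\alpha\,a(\alpha)}{b(\alpha)}.
\]
Following \cite{JHH}, let
\[
\varrho_k=\begin{cases}
\psi(\alpha_k)&\text{if }\psi'(\alpha_k)>0,\\
\psi(\underline\alpha_k)&\text{if }\psi'(\underline\alpha_k)=0\text{ and }\psi'<0\text{ on }[\alpha_k,\underline\alpha_k),\\
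\psi(\overline\alpha_k)&\text{if }\psi'(\overline\alpha_k)=0\text{ and }\psi'<0\text{ on }(\overline\alpha_k,\alpha_k],
\end{cases}
\]
where $\underline\alpha_k\ge\alpha_k$ and $\overline\alpha_k\le\alpha_k$ are taken in the gap of $\alpha_k$. The spike is \emph{distant} in the first case and \emph{close} in the other two.

\begin{thm}\label{main}
Let Assumptions \ref{assA}--\ref{assC} hold, and let $\alpha_k$ be a spike for which $\varrho_k$ is defined. Then, almost surely, $\lambda_{p,j}/\varrho_k\to1$ for all $j\in\mathcal J_k$.
\end{thm}

\begin{rmk}
This is Theorem 2.1 of \cite{JHH} without two of its hypotheses: the rate $o(n^{1/6})$ for the unbounded eigenvalues, and the conditions $\E x_{ij}^2=\E y_{ij}^2=0$ for complex entries. We have made explicit that the critical point is positive, as it has to be. If $\overline\alpha_k=0$, then $\varrho_k=0$. If $\overline\alpha_k<0$, then $\alpha_k$ lies below $\GH$ and $\psi'(0)=1-c_1<0$, so that $j>n_1$ and $\lambda_{p,j}=0$ for $j\in\mathcal J_k$ and large $p$.
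\end{rmk}

It is convenient to clear the denominator of $\psi'$. Put
\[
h^2=c_1+c_2-c_1c_2>0,\qquad q(\alpha)=\int\frac{\alpha t\md H(t)}{(t-\alpha)^2},\qquad D=ab-h^2q.
\]

\begin{lem}\label{lemD}
On every gap, $c_1b+c_2a=h^2$, and $\psi'=D/b^2$ where $b\neq0$. The subset $\cI$ of the gap on which $D\ge0$ is an interval, possibly empty or a single point. We have $a,b>0$ on $\cI$, and $D>0$ in the interior of $\cI$.
\end{lem}

Thus, in all three cases, $\varrho_k$ is the value of $\psi$ at the point of $\cI$ nearest to $\alpha_k$.

The triple $(a,b,D)$ extends continuously to $\alpha=\infty$ with value $(1,1-c_2,1-c_2)$. If $0\notin\GH$, it also extends to $\alpha=0$ with value $(1-c_1,1,1-c_1)$. Let
\[
\cD=\{\alpha\in[0,\infty]\setminus\GH:D(\alpha)>0\}.
\]
This is an open subset of $[0,\infty]$ that contains $\infty$, and $a,b>0$ on it. The next two theorems make no reference to spikes. The first compares the sample and population eigenvalues rank by rank. The second shows that the sample eigenvalues accumulate at the critical values of $\psi$.

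\begin{thm}\label{sep}
Let Assumptions \ref{assA}--\ref{assC} hold, and let $\alpha=\alpha(p)\in(0,\infty)$ be a nonrandom sequence in a compact set $\cK\subset\cD$. Almost surely, for every $\eta>0$, all large $p$ and all $j$,
\[
\beta_{p,j}\ge\alpha\ \Longrightarrow\ \lambda_{p,j}\ge(1-\eta)\psi(\alpha),\qquad
\beta_{p,j}\le\alpha\ \Longrightarrow\ \lambda_{p,j}\le(1+\eta)\psi(\alpha).
\]
\end{thm}

\begin{thm}\label{edge}
Let Assumptions \ref{assA}--\ref{assC} hold, and let $\alpha_*$ be a boundary point of $\cD$ that lies in a gap. Almost surely, for every $\eta>0$,
\[
\liminf_{p\to\infty}\frac1p\,\#\{j:|\lambda_{p,j}-\psi(\alpha_*)|\le\eta\}>0.
\]
\end{thm}

\section{The inertia of a signed sum of rank-one matrices}\label{Ine}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the Frobenius norm. For Hermitian matrices, $\lambda_j(\cdot)$ is the $j$th largest eigenvalue, $\preceq$ is the semidefinite order, and the inertia records the numbers of positive, negative and zero eigenvalues. Two classical results on random matrices will be used.

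\begin{enumerate}
\item[(BY)] \emph{The Bai--Yin theorem} (\cite{YBK,BY}; see \cite[Chapter 5]{BSbook}). Let $V$ be the $p\times n$ corner of an infinite i.i.d.\ array with mean $0$, variance $\sigma^2$ and a finite fourth moment, and let $p/n\to c\in(0,\infty)$. Almost surely, $\lambda_1(VV^*/n)\to\sigma^2(1+\sqrt c)^2$ and, if $c<1$, $\lambda_p(VV^*/n)\to\sigma^2(1-\sqrt c)^2$.
\item[(QF)] \emph{The inequality for quadratic forms} \cite[Lemma 2.7]{BS98}. Let $z$ have i.i.d.\ bounded coordinates with mean $0$ and variance $1$. For $m\ge2$ and any nonrandom square matrix $B$, we have $\E|z^*Bz-\tr B|^m\le C_m\|B\|_2^m$, where $C_m$ depends only on $m$ and on the bound for the coordinates.
\end{enumerate}

Truncate the entries of $X$ and $Y$ at a large constant, then center and standardize them, and let $\widehat S_1,\widehat S_2$ be the resulting sample covariance matrices. The differences between the old and new entries are i.i.d., centered, and of arbitrarily small variance. Applying (BY) to them, we see that for any $\eps>0$ the constant can be chosen so that
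\begin{equation}\label{trunc}
\limsup_{p\to\infty}\|\tS_\ell-\widehat S_\ell\|<\eps\quad\text{almost surely},\qquad \ell=1,2.
\end{equation}

For $\alpha\in\cD\cap(0,\infty)$, set
\[
A_1=(T^*T+\alpha I)^{-1/2}T^*,\qquad A_2=\sqrt\alpha\,(T^*T+\alpha I)^{-1/2},\qquad P_\ell=A_\ell A_\ell^*.
\]
Then $P_1+P_2=I$, so $\|A_\ell\|\le1$ however large the spikes are. The population matrix $P_1-P_2$ has eigenvalues $(\beta_{p,j}-\alpha)/(\beta_{p,j}+\alpha)$. Its sample counterpart, with $a$ and $b$ evaluated at $\alpha$, is
\[
Z=\frac1aA_1\tS_1A_1^*-\frac1bA_2\tS_2A_2^*.
\]

\begin{lem}\label{lemZ}
There is a constant $\theta>0$ such that almost surely, for all large $p$, all $\alpha\in\cD\cap(0,\infty)$ and all $j$,
\[
\lambda_j(Z)=\theta_j\,\frac{\lambda_{p,j}-\psi(\alpha)}{\lambda_{p,j}+\psi(\alpha)}
\]
with $\theta_j\ge\theta\min(1,\alpha)$. If $c_1<1$, this holds with $\theta_j\ge\theta$.
\end{lem}

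The main step is that, up to small perturbations, $Z$ and $P_1-P_2$ have the same inertia.

\begin{lem}\label{key}
Let $\alpha$ be as in Theorem~\ref{sep}. Fix a sufficiently small $\eps>0$ and a sign $\pm$. Form $M_0$ from $P_1-P_2$ by replacing every eigenvalue in $(-\eps,\eps)$ with $\pm\eps$. There is a constant $\kappa>0$ such that almost surely, for all large $p$, some Hermitian matrix $M$ has the following properties:
\begin{enumerate}
\item[\rm(i)] $\|M-Z\|\le4\eps$;
\item[\rm(ii)] $M$ and $M_0$ have the same inertia;
\item[\rm(iii)] $M$ has at least $\kappa p$ eigenvalues in $[-2\omega,2\omega]$, where $\omega=\sqrt{(c_1+c_2)D/\min(c_1b,c_2a)}$.
\end{enumerate}
\end{lem}

Here is the idea. Let $G$ be the inverse of the current matrix, and let $v$ be a new observation with covariance $Q$. Adding $vv^*/\gamma$ changes $G$ by about $-wGvv^*G$, where $w=1/(\gamma+\tr QG)$. Subtracting $wQ$ changes $G$ by about $wGQG$, so the two changes cancel on average. The definitions of $a$ and $b$ are exactly what makes the subtracted terms add up to $P_1-P_2$. The condition $D>0$ keeps $p^{-1}\tr G^2$ bounded throughout. This in turn keeps $p^{-1}\tr G^{16}$ bounded, so no eigenvalue comes near enough to zero to cross it in one step.

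\section{Conclusion}\label{Con}

The phase transition for a generalized spiked Fisher matrix follows from the preservation of inertia under compensated rank-one updates. Both the function $\psi$ and the criterion $\psi'>0$ come out of the updating rule, so the limiting spectral distribution of $F$ never has to be found. The argument gives first-order limits only, and we have not considered fluctuations.

\newpage
\begin{center}
{\bf Supplement: proofs of the lemmas and theorems}
\end{center}
\setcounter{section}{0}
\renewcommand\thesection{\Alph{section}}
\renewcommand\theHsection{supp.\Alph{section}}

\section{Proof of Lemma \ref{lemD}}

Put $f=t/(t-\alpha)$ and $g=\alpha/(t-\alpha)=f-1$, and take all integrals with respect to $H$. Then
\[
a=1-c_1\int f,\qquad b=1+c_2\int g,\qquad q=\int fg,
\]
so $c_1b+c_2a=h^2$. Since $\alpha\,\partial_\alpha f=\alpha\,\partial_\alpha g=fg$, we get $b^2\psi'=ab-(c_1b+c_2a)q=D$. From $f^2=fg+f$ and $g^2=fg-g$ we also get
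\begin{equation}\label{squares}
1-c_1\int f^2=a-c_1q,\qquad 1-c_2\int g^2=b-c_2q.
\end{equation}

If $H$ is the point mass at $0$, then $a=1$ and $b=D=1-c_2$, and we are done. Otherwise $q>0$. Then $D\ge0$ forces $ab>0$, and hence $a,b>0$ because $c_1b+c_2a>0$. The inequality $ab\ge(c_1b+c_2a)q$ now shows that both quantities in \eqref{squares} are positive on $\cI$.

Let $\Gamma$ be the Gram matrix of $\sqrt{c_1}|f|$ and $\sqrt{c_2}|g|$ in $L^2(H)$. Its largest eigenvalue is
\begin{equation}\label{rho}
\rho(\alpha)=\max_{\substack{y_1,y_2\ge0\\ y_1^2+y_2^2=1}}\int\big(y_1\sqrt{c_1}|f|+y_2\sqrt{c_2}|g|\big)^2 .
\end{equation}
The matrix $I-\Gamma$ has the diagonal entries \eqref{squares} and determinant $D$. Hence $D\ge0$ is equivalent to $\rho\le1$, and $D>0$ is equivalent to $\rho<1$. For $t>0$, both $|f|=t/|t-\alpha|$ and $|g|=|f|\pm1$ are positive and strictly convex functions of $\alpha$ on the gap; for $t=0$ they are constant. So $\rho$ is strictly convex on the gap, and the remaining claims follow. \qed

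\section{Proof of Lemma \ref{lemZ}}

Let $Z_+=a^{-1}A_1\tS_1A_1^*+b^{-1}A_2\tS_2A_2^*$. Since $\alpha/b=\psi/a$, one and the same congruence takes $Z$ and $Z_+$ to $T^*\tS_1T-\psi\tS_2$ and $T^*\tS_1T+\psi\tS_2$. Therefore
\[
\lambda_j(Z_+^{-1/2}ZZ_+^{-1/2})=\frac{\lambda_{p,j}-\psi}{\lambda_{p,j}+\psi},
\]
and the Courant--Fischer formula gives the stated identity with $\theta_j\ge\lambda_p(Z_+)$. As $a\le h^2/c_2$ and $b\le h^2/c_1$, it suffices to find a constant $c>0$ such that
\begin{equation}\label{definite}
T^*\tS_1T+\alpha\tS_2\succeq c\min(1,\alpha)(T^*T+\alpha I),
\end{equation}
with the factor $\min(1,\alpha)$ omitted if $c_1<1$. The case $c_1<1$ is immediate from (BY).

In general, write $T=T_0+T_1$, where $T_0$ has bounded norm and $T_1$ has bounded rank. For nonrandom unit vectors $e=e(p)$, apply (QF) to the stacked columns of the truncated sample, with $B=n_1^{-1}I_{n_1}\otimes ee^*$. This gives $\E|e^*\widehat S_1e-1|^4=O(p^{-2})$. By the Borel--Cantelli lemma and \eqref{trunc}, $e^*\tS_1e\to1$ almost surely. By polarization, the compression of $\tS_1$ to the range of $T_1$ differs from the identity by $o(1)$. Thus, for large $p$ and all vectors $x$,
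\[
\|Tx\|\le2\|\tS_1^{1/2}T_1x\|+\|T_0x\|\le2\|\tS_1^{1/2}Tx\|+C\|x\|.
\]
Together with the bound $\|x\|^2\le Cx^*\tS_2x$ from (BY), this proves \eqref{definite}. \qed

\section{Proof of Lemma \ref{key}}

On $\cK$ the functions $a$, $b$ and $D$ are bounded above and away from zero. By \eqref{trunc}, we may assume that the entries are bounded, at the cost of changing $Z$ by at most $\eps$ in norm. Below, $p$ is large. All constants and error bounds are nonrandom and uniform over the steps, but may depend on $\eps$, on $\cK$ and on the bound for the entries. Matrix errors are measured in operator norm.

\medskip\noindent\emph{Step 1. The recursion.}
List the $N=n_1+n_2$ columns of $X$ and $Y$ as $z_1,\dots,z_N$. If $z_i$ belongs to sample $\ell$, put
\[
v_i=\frac{A_\ell z_i}{\sqrt{n_\ell}},\qquad Q_i=\E v_iv_i^*=\frac{P_\ell}{n_\ell},\qquad
\gamma_i=\begin{cases}a,&\ell=1,\\-b,&\ell=2.\end{cases}
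\]
Then $Z=\sum_iv_iv_i^*/\gamma_i$. Start from $M_0$ and $W_0=c_1bP_1+c_2aP_2$, write $G_i=M_i^{-1}$, and define
\begin{align*}
M_i&=M_{i-1}-w_iQ_i+v_iv_i^*/\gamma_i,& w_i&=(\gamma_i+\tr Q_iG_{i-1})^{-1},\\
W_i&=W_{i-1}-w_i^2s_iQ_i,& s_i&=\tr Q_iG_{i-1}W_{i-1}G_{i-1}.
\end{align*}
(The second recursion is the linearization of the first.) We shall see that the four traces
\begin{equation}\label{four}
\tr P_\ell G_i,\qquad \tr P_\ell G_iW_iG_i\qquad(\ell=1,2)
\end{equation}
are nearly conserved.

To find their initial values, take a compact neighborhood of $\GH$ in $[0,\infty)$ that is disjoint from $\cK$. We require $\eps\le|t-\alpha|/(t+\alpha)$ for all $t$ in this neighborhood and all $p$. The neighborhood contains all but $o(p)$ of the $\beta_{p,j}$, and the corresponding eigenvalues of $P_1G_0$ and $P_2G_0$ are the values of $f$ and $g$ at $t=\beta_{p,j}$. These functions are bounded and equicontinuous there, uniformly in $\alpha\in\cK$, and $\|G_0\|\le1/\eps$. Hence, up to errors $o(1)$, and by \eqref{squares},
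\begin{equation}\label{initial}
\begin{aligned}
\frac{\tr P_1G_0}{n_1}&=1-a,&\qquad
\frac{\tr P_1G_0W_0G_0}{n_1}&=c_1\int f\,(c_1bf+c_2ag)=c_1(b-D),\\
\frac{\tr P_2G_0}{n_2}&=b-1,&
\frac{\tr P_2G_0W_0G_0}{n_2}&=c_2\int g\,(c_1bf+c_2ag)=c_2(a-D).
\end{aligned}
\end{equation}

Let $L=p^{1/15}$. Call stage $i$ \emph{good} if
\begin{enumerate}
\item[(G1)] $M_i$ is invertible and has the inertia of $M_0$;
\item[(G2)] each trace in \eqref{four} is within $p/L$ of its initial value;
\item[(G3)] $\|G_i\|\le L$.
\end{enumerate}
Stage $0$ is good. Stop the recursion at the first stage $\tau$ that is not good, and put $\tau=N$ if there is none. In Steps 2--4 we prove that, outside events whose probabilities are summable in $p$, stage $\tau$ is itself good. This forces $\tau=N$.

For $1\le i\le\tau$, all the earlier stages are good. By (G2) and \eqref{initial},
\begin{equation}\label{wi}
w_i=\operatorname{sgn}\gamma_i+o(1).
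\end{equation}
Likewise $s_i$ is $c_1(b-D)+o(1)$ for the first sample and $c_2(a-D)+o(1)$ for the second. So, if $t_\ell\in[0,1]$ is the fraction of sample $\ell$ used in the first $i$ steps,
\begin{equation}\label{Wi}
W_i=c_1\big[(1-t_1)b+t_1D\big]P_1+c_2\big[(1-t_2)a+t_2D\big]P_2+o(1).
\end{equation}
Because $D>0$, it follows that $C^{-1}I\preceq W_i\preceq CI$. Since $P_1+P_2=I$, every good stage then satisfies
\begin{equation}\label{G2}
\tr G_i^2\le C\tr G_iW_iG_i=O(p).
\end{equation}

\medskip\noindent\emph{Step 2. The inertia is preserved.}
Fix $1\le i\le\tau$. Drop the index from $v_i,Q_i,\gamma_i,w_i,s_i$, and write $G=G_{i-1}$ and $W=W_{i-1}$. Since $\|wQ\|\,\|G\|=O(L/p)$, the matrix $M_{i-1}-twQ$ is invertible for $0\le t\le1$. Thus
\[
R=(M_{i-1}-wQ)^{-1}
\]
has the inertia of $M_0$, and $\|R\|\le2L$. The resolvent identity gives
\begin{equation}\label{old}
G=R-wRQR+O(L^3/p^2).
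\end{equation}

The event $\{i\le\tau\}$ and the matrices $R$ and $W$ are determined by $z_1,\dots,z_{i-1}$. For any matrix $B$ determined by these vectors, (QF) gives
\begin{equation}\label{moment}
\E\big(|v^*Bv-\tr QB|^m\,\big|\,z_1,\dots,z_{i-1}\big)\le C_m(\|B\|_2/p)^m.
\end{equation}
Take $m=45$, and use $\|B\|_2\le\sqrt p\,\|B\|$, Markov's inequality and a union bound. Outside an event of probability $O(p^{-2})$, we have for all $i\le\tau$ and $\ell=1,2$
\begin{equation}\label{conc}
|v^*Bv-\tr QB|\le Lp^{-1/2}\|B\|,\qquad B\in\{R,\ RP_\ell R,\ RWR,\ RWRP_\ell R\}.
\end{equation}
The pathwise estimates below are made on the event where \eqref{conc} holds. Put $u=Rv$ and $\tw=(\gamma+v^*Rv)^{-1}$. From \eqref{G2}, \eqref{old} and \eqref{conc},
\begin{equation}\label{uw}
\tw=w+O(L^2p^{-1/2}),\qquad \|u\|^2=\tr QG^2+O(L^3p^{-1/2})=O(1).
\end{equation}

By \eqref{wi} and \eqref{uw}, $\tw$ has the sign of $\gamma$, that is, $1+v^*Rv/\gamma>0$. Hence
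\[
\det(R^{-1}+tvv^*/\gamma)=(1+tv^*Rv/\gamma)\det R^{-1}\ne0,\qquad 0\le t\le1.
\]
This proves (G1) at stage $i$, and the Sherman--Morrison formula reads
\begin{equation}\label{new}
G_i=R-\tw uu^*.
\end{equation}

\medskip\noindent\emph{Step 3. The traces are conserved.}
Let $P$ be $P_1$ or $P_2$, and write $\approx$ for equality up to $O(L^6p^{-1/2})$. By \eqref{old}, \eqref{conc}, \eqref{uw} and \eqref{new},
\[
\tr PG_i-\tr PG\approx w\tr QRPR-\tw\,v^*RPRv\approx0 .
\]
For the other trace, \eqref{old} and \eqref{new} give
\begin{align*}
\tr PGWG&\approx\tr PRWR-2w\re\tr QRWRPR,\\
\tr PG_iWG_i&=\tr PRWR-2\tw\re v^*RWRPRv+\tw^2(v^*RWRv)(v^*RPRv),\\
\tr PG_i(W_i-W)G_i&=-w^2s\tr QG_iPG_i\approx-w^2(\tr QRWR)(\tr QRPR).
\end{align*}
In the last line we used that $G_iPG_i-RPR$ has rank at most two and norm $O(L)$. Add the last two lines and subtract the first. By \eqref{conc} and \eqref{uw} the terms cancel in pairs, so
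\[
\tr PG_iW_iG_i\approx\tr PGWG .
\]
Over at most $N=O(p)$ steps, each trace in \eqref{four} therefore changes by $O(L^6p^{1/2})$. This is $o(p/L)$ because $L^7=p^{7/15}$. Hence (G2) holds at stage $\tau$.

\medskip\noindent\emph{Step 4. The inverse stays small.}
For Hermitian $V$ put $\Phi(V)=p+\tr V^{16}$, so that $\tr|V|^r\le\Phi(V)$ for $0\le r\le16$. We expand both $\Phi(G_i)$ and $\Phi(G)$ around $R$.

In $\tr(R-\tw uu^*)^{16}$, the terms with one factor $uu^*$ add up to $-16\tw\,v^*R^{17}v$. By \eqref{uw}, replacing $\tw$ with $w$ here costs at most $CL^3p^{-1/2}v^*R^{16}v$. A term with $m\ge2$ factors $uu^*$ is a bounded multiple of $\prod_{\nu=1}^mu^*R^{r_\nu}u$, where $\sum_\nu r_\nu=16-m$. By H\"older's inequality and \eqref{uw}, the absolute value of this product is at most
\[
\|u\|^{2(m-1)}u^*|R|^{16-m}u\le C(1+u^*R^{14}u)=C(1+v^*R^{16}v).
\]
Hence, for a suitable constant $C_0$,
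\begin{equation}\label{Phinew}
\Phi(G_i)\le\Phi(R)+v^*Bv+C_0,\qquad B=-16wR^{17}+C_0R^{16}.
\end{equation}

By \eqref{old}, $\|G-R\|=O(L^2/p)$. In the expansion of $\tr G^{16}$, a term with $m\ge2$ factors $G-R$ is bounded by $\|G-R\|^m\tr|R|^{16-m}$, by H\"older's inequality for traces. Therefore
\begin{equation}\label{Phiold}
\Phi(G)=\Phi(R)-16w\tr QR^{17}+O\big(L^4\Phi(R)/p^2\big)=\Phi(R)+\tr QB+O\big(\Phi(R)/p\big).
\end{equation}
Also $\|B\|_2\le\tr|B|\le CL\Phi(R)$, so \eqref{Phiold} implies $\Phi(R)\le2\Phi(G)$. The estimates of this paragraph need only $i\le\tau$, and not \eqref{conc}.

Define $\xi_i=(v^*Bv-\tr QB)/\Phi(G)$ on $\{i\le\tau\}$, and $\xi_i=0$ elsewhere. These are real martingale differences, and $\E\xi_i^4\le C(L/p)^4$ by \eqref{moment}. Burkholder's inequality gives
\[
\E\Big(\sum_{i=1}^N\xi_i\Big)^4\le C\,\E\Big(\sum_{i=1}^N\xi_i^2\Big)^2=O(L^4/p^2)=O(p^{-26/15}).
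\]
So $\sum_i\xi_i\le1$ outside an event of summable probability. Subtracting \eqref{Phiold} from \eqref{Phinew} and using $\Phi\ge p$, we find
\[
\Phi(G_i)\le\Phi(G_{i-1})(1+\xi_i+C/p)\le\Phi(G_{i-1})\,e^{\xi_i+C/p}.
\]
Multiplying over $i\le\tau$ yields
\begin{equation}\label{Phiend}
\Phi(G_\tau)\le C\Phi(G_0)=O(p).
\end{equation}
In particular $\|G_\tau\|=O(p^{1/16})=o(L)$, which proves (G3) at stage $\tau$.

\medskip\noindent\emph{Step 5. The final matrix.}
By the Borel--Cantelli lemma, almost surely for all large $p$, we have $\tau=N$ and stage $N$ is good. Take $M=M_N$. Then (ii) is (G1). By \eqref{wi},
\[
M=Z+M_0-(P_1-P_2)+o(1).
\]
Since $\|M_0-(P_1-P_2)\|\le2\eps$ and the truncation cost $\eps$, this gives (i).

Finally, $W_N=D(c_1P_1+c_2P_2)+o(1)$ by \eqref{Wi}, and $G_0^2\succeq I$. So (G2) gives
\[
\big(D\max(c_1,c_2)+o(1)\big)\tr G_N^2\ge\tr G_NW_NG_N\ge p\min(c_1b,c_2a)-o(p).
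\]
Thus $\tr G_N^2\ge p/\omega^2$ for large $p$. The eigenvalues of $M$ outside $[-2\omega,2\omega]$ contribute at most $p/(4\omega^2)$ to this trace. If $d$ eigenvalues lie inside, the Cauchy--Schwarz inequality and \eqref{Phiend} give
\[
\frac{3p}{4\omega^2}\le(d\,\tr G_N^4)^{1/2}\le C(dp)^{1/2}.
\]
As $\omega$ is bounded on $\cK$, this proves (iii). \qed

\section{Proof of Theorem \ref{main}}

We use Theorems \ref{sep} and \ref{edge}, which are deduced from the lemmas in the next two sections.

Choose $r_0$ so large that $[r_0,\infty]\subset\cD$ and, if $0\in\cD$, also $[0,1/r_0]\subset\cD$. Let $\cK$ be the first interval or the union of the two, respectively. Apply Theorem~\ref{sep} with $\alpha=\alpha_k$ when $\alpha_k\in\cK$, and with $\alpha=r_0$ otherwise. This proves the claim along those $p$ for which $\alpha_k\in\cK$, and in particular for divergent spikes.

For the remaining $p$, the spike stays in a compact subset of $(0,\infty)\setminus\GH$. To see that it stays away from zero when $0\notin\cD$, note that there are two possibilities. Either $0\in\GH$, and then $\alpha_k>\delta$. Or $0\notin\GH$ and $c_1\ge1$; then $a<0$ below $\GH$, so $\varrho_k$ is not defined there.

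By passing to subsequences, it is now enough to prove the following on a single event of probability one.

\begin{quote}
Let $\cU$ be a gap whose interval $\cI$ is nonempty. If $\beta_{p,j}\to\alpha_0\in\cU$ along some sequence of pairs $(p,j)$ with $p\to\infty$, then $\lambda_{p,j}\to\psi(\alpha_*)$ along that sequence, where $\alpha_*$ is the point of $\cI$ nearest to $\alpha_0$.
\end{quote}

We shall use Theorem~\ref{sep} only for constant rational $\alpha$, Theorem~\ref{edge} only for the at most two endpoints of each $\cI$, and both only for countably many sequences of matrices $T$. The exceptional null set therefore does not depend on the sequence of pairs.

\medskip\noindent\emph{Case 1: $\alpha_0$ is in the interior of $\cI$.}
Apply Theorem~\ref{sep} at rational points on either side of $\alpha_0$, and let these points tend to $\alpha_0$.

\medskip\noindent\emph{Case 2: the interior of $\cI$ is nonempty and does not contain $\alpha_0$.}
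Suppose that $\alpha_*$ is the left endpoint of $\cI$; for the right endpoint, reverse all the inequalities. For a rational $\alpha$ in the interior of $\cI$ we eventually have $\beta_{p,j}<\alpha$. Applying Theorem~\ref{sep} and letting $\alpha\downarrow\alpha_*$, we get $\limsup\lambda_{p,j}\le\psi(\alpha_*)$.

Now fix one such $\alpha$. Since $\psi$ is strictly increasing on $\cI$, we may take $0<\eta<\psi(\alpha)-\psi(\alpha_*)$. Suppose that $\lambda_{p,j}<\psi(\alpha_*)-\eta$ for some large $p$, and consider an index $i$ with $|\lambda_{p,i}-\psi(\alpha_*)|\le\eta$. Then $i<j$, and $\beta_{p,i}<\alpha$ by Theorem~\ref{sep}. So $\beta_{p,i}$ lies between $\beta_{p,j}$ and $\alpha$, and hence in a fixed compact subset of $\cU$. There are only $o(p)$ such indices, which contradicts Theorem~\ref{edge}. Thus $\liminf\lambda_{p,j}\ge\psi(\alpha_*)$.

\medskip\noindent\emph{Case 3: $\cI=\{\alpha_*\}$.}
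We widen the gap slightly. For $r=1,2,\dots$, choose an increasing homeomorphism $\phi_r$ of $[0,\infty)$ that fixes $0$ and $\alpha_*$, and moves every other point strictly away from $\alpha_*$ by at most $1/r$. Replace each singular value $\beta_{p,i}^{1/2}$ of $T$ with $\phi_r(\beta_{p,i})^{1/2}$, and mark the resulting objects with a superscript $(r)$. Assumption~\ref{assB} still holds, with $H$ replaced by its image under $\phi_r$, and $\phi_r(\cU)\supset\cU$ is a gap.

In this case $H$ is not the point mass at $0$. Moving $t>0$ away from $\alpha_*$ strictly decreases $|f|$ and $|g|$ in \eqref{rho}, so $\rho^{(r)}(\alpha_*)<\rho(\alpha_*)\le1$. Hence $\alpha_*$ is an interior point of $\cI^{(r)}$. By Cases 1 and 2, $\lambda_{p,j}^{(r)}$ converges to the value of $\psi^{(r)}$ at a point of $\cI^{(r)}$. As $r\to\infty$, the functions $a^{(r)},b^{(r)},D^{(r)}$ converge to $a,b,D$ locally uniformly on $\cU$, and $D<0$ on $\cU\setminus\{\alpha_*\}$. So the intervals $\cI^{(r)}$ shrink to $\alpha_*$, and these values tend to $\psi(\alpha_*)$.

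Finally, $\lambda_{p,j}^{1/2}$ is the $j$th singular value of $\tS_1^{1/2}T\tS_2^{-1/2}$. By Weyl's inequality and (BY), for all large $p$,
\[
\Big|\lambda_{p,j}^{1/2}-\big(\lambda_{p,j}^{(r)}\big)^{1/2}\Big|\le C\|T-T^{(r)}\|\le Cr^{-1/2}.
\]
Letting $p\to\infty$ and then $r\to\infty$ completes the proof. \qed

\section{Proof of Theorem \ref{sep}}

Apply Lemma~\ref{key} with the sign $+$. If $\beta_{p,j}\ge\alpha$, then $\lambda_j(M_0)>0$. Hence $\lambda_j(M)>0$ by (ii), and $\lambda_j(Z)\ge-4\eps$ by (i). With the sign $-$, the same argument shows that $\beta_{p,j}\le\alpha$ implies $\lambda_j(Z)\le4\eps$.

The factors $\theta_j$ in Lemma~\ref{lemZ} are bounded below by a positive constant that does not depend on $\eps$. Indeed, either $c_1<1$, or else $0\notin\cD$ and $\cK$ is bounded away from zero. Letting $\eps\to0$ along a sequence proves both implications. \qed

\section{Proof of Theorem \ref{edge}}

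Take a constant $\alpha\in\cD$ near $\alpha_*$, and apply Lemma~\ref{key} with $\eps\le\omega(\alpha)$. By (i) and (iii), almost surely for large $p$, at least $\kappa p$ indices $j$ satisfy $|\lambda_j(Z)|\le6\omega(\alpha)$. By Lemma~\ref{lemZ}, these indices satisfy
\[
\frac{|\lambda_{p,j}-\psi(\alpha)|}{\lambda_{p,j}+\psi(\alpha)}\le\frac{6\,\omega(\alpha)}{\theta\min(1,\alpha)}.
\]
We have $D(\alpha_*)=0$, and $a(\alpha_*),b(\alpha_*)>0$ by Lemma~\ref{lemD}. So $\omega(\alpha)\to0$ and $\psi(\alpha)\to\psi(\alpha_*)$ as $\alpha\to\alpha_*$. Given $\eta>0$, a rational $\alpha\in\cD$ close enough to $\alpha_*$ therefore places all these eigenvalues within $\eta$ of $\psi(\alpha_*)$. \qed

\end{document}
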